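# Characterizing LTL Formulas by Schematic Examples over Finite Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** A schematic example is a union-free regular expression without nested stars, labeled to say that all of its instances satisfy a formula, or that none does. We determine which formulas of Linear Temporal Logic (LTL), interpreted over finite words, are singled out among all LTL formulas by finitely many schematic examples. They are exactly those expressible in two-variable first-order logic with order and modular predicates, and recognizing them is PSPACE-complete. Whenever such a characterization exists, there is one of doubly exponential size. With five propositions, doubly exponentially many examples can be necessary. Next, for five or more propositions, we classify the operator fragments of LTL that admit finite schematic characterizations. There are five maximal ones, and none contains Until. Finally, again for five or more propositions, we show that schematic examples succeed for strictly more operator fragments than transfinite words do.

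## 1 Introduction

One way to explain a temporal specification is to list behaviors that it accepts and behaviors that it rejects. Ideally, the list leaves room for only one formula, up to equivalence. Individual traces rarely achieve this [2, 6]. Ten Cate, Fisman, Ohayon and Sestic [2] therefore proposed *schematic examples*. These describe a trace as a sequence of phases, leaving open some truth values and the number of times a phase repeats. They proved that finitely many such examples characterize each monotone formula built from the strict eventually operator, relative to the other formulas of that fragment. They conjectured that LTL as a whole does not have this property.

A user who reads a list of examples, however, is concerned with one formula, and need not know which fragment it comes from. This suggests a question about individual formulas: *which LTL formulas do finitely many schematic examples distinguish from all other LTL formulas, and how many examples does it take?* For ordinary finite words the answer is that no formula is distinguished in this way. For schematic examples it is more delicate.

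**Example 1.1.** The formula $\mathsf F(p\land\mathsf Xp)\lor\mathsf F(\neg p\land\mathsf X\neg p)$ says that the value of $p$ is repeated at some step. Over finite words, it is characterized by the positive examples
$$\mathtt{true}^*\cdot p\cdot p\cdot\mathtt{true}^*,\qquad \mathtt{true}^*\cdot\neg p\cdot\neg p\cdot\mathtt{true}^*$$
and the negative examples
$$(p\cdot\neg p)^*,\qquad (p\cdot\neg p)^*\cdot p,\qquad(\neg p\cdot p)^*,\qquad(\neg p\cdot p)^*\cdot\neg p .$$
Its first disjunct $\mathsf F(p\land \mathsf Xp)$ has no finite schematic characterization (Example 3.4).

Our contributions are as follows. The first three concern LTL over finite words.

1. A formula has a finite schematic characterization relative to full LTL if and only if it is expressible in $\mathrm{FO}^2[<,\mathrm{MOD}]$. Deciding this is PSPACE-complete. In particular, the conjecture of [2] holds.
2. Every such formula has a characterization of doubly exponential size. For five or more propositions there is a doubly exponential lower bound. The upper bound is our main technical result.
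3. For five or more propositions, we determine all $O\subseteq\{\mathsf U,\mathsf F,\hat{\mathsf F},\mathsf X,\land,\lor,\neg,\top,\bot\}$ such that $\mathsf{LTL}_O$ admits finite schematic characterizations. Along the way we strengthen the positive result of [2] in three respects. Negation is allowed, the competing formulas may come from all of LTL, and the size is singly rather than doubly exponential.
4. With four propositions, Until alone does not admit finite characterizations by transfinite words. It follows that, for five or more propositions, schematic examples succeed for strictly more operator fragments than transfinite words.

The longer proofs are in the appendix.

### Related work

Uniquely characterizing sets of examples are the teaching sets of Goldman and Kearns [7]. They were studied for temporal queries by Fortin et al. [6] and for modal logic by ten Cate and Koudijs [3]. The closest work is [2], which introduces schematic examples and classifies the operator fragments for ordinary finite words.

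Two-variable logic on words was characterized by Thérien and Wilke [15]. Its extension by modular predicates was characterized, and its definability problem shown decidable, by Dartois and Paperman [4] and by Kufleitner and Walter [9]. Once the connection with examples is made (Lemma 3.2), the logical description in our first contribution follows quickly from their theorems. The two languages in Example 1.1 also appear in [9]. Our criterion on automata is a counterpart of the monoid condition in [9, Corollary 4.5]. For forbidden patterns without modular predicates, see [8].

The characterizations in [4, 9] use the syntactic monoid, which can be exponentially larger than the automaton. For the complexity and size bounds we work with the automaton itself. The size bound combines three ideas from other settings: nilpotent ideals in the algebra of transition matrices, as used by Almeida et al. [1], the bounds on certificates and block sensitivity of Nisan [11] and Nisan and Szegedy [12], and a decomposition in the style of Simon's factorization forests [14].

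## 2 Preliminaries

**Linear Temporal Logic.** Let $\mathtt{AP}$ be a finite nonempty set of propositions and let $\Sigma=2^{\mathtt{AP}}$. Positions in a word are numbered from $0$. Formulas are evaluated on nonempty words, which are finite unless we say otherwise. We use the semantics of [2]. Thus $\mathsf X\varphi$ requires a next position to exist, and $\varphi\,\mathsf U\,\psi$ holds at $i$ if $\psi$ holds at some $j\ge i$ and $\varphi$ holds throughout $[i,j)$. Further, $\mathsf F\varphi\equiv\top\,\mathsf U\,\varphi$, $\hat{\mathsf F}\varphi\equiv\mathsf{XF}\varphi$ and $\mathsf G\varphi\equiv\neg\mathsf F\neg\varphi$.

The fragment $\mathsf{LTL}_O[\mathtt{AP}]$ consists of the formulas over $\mathtt{AP}$ whose connectives all belong to $O$. We write $L(\varphi)$ for the set of finite models of $\varphi$, and $|\varphi|$ for the size of its syntax tree.

**Two-variable logic.** Consider first-order logic on words with the order, the letter predicates, and predicates giving the residue of a position, or of the length of the word, modulo any fixed number. The fragment $\mathrm{FO}^2[<,\mathrm{MOD}]$ uses only two variable names. The fragment $\Sigma_2[<,\mathrm{MOD}]$ uses quantifier prefix $\exists^*\forall^*$.

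**Theorem 2.1.** *Let $L\subseteq\Sigma^*$.*

1. ([4]) *If $L$ is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$, it is a finite union of languages $K_0^*a_1K_1^*\cdots a_kK_k^*$, where each $a_i$ is a letter and each $K_i$ is a concatenation of subsets of $\Sigma$.*
2. ([9]) *$L$ is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$ if and only if both $L$ and its complement are definable in $\Sigma_2[<,\mathrm{MOD}]$.*

**Automata.** Let $\mathcal A_\varphi$ be the minimal complete DFA for the *reversal* of $L(\varphi)$. The subformulas true at a position are determined by its letter and by the subformulas true at the next position. Hence $\mathcal A_\varphi$ has $n\le 2^{|\varphi|}+1$ states. Its language is first-order definable, so it is *counter-free* [10]. That is, $q\cdot u^n=q\cdot u^{n+1}$ for all states $q$ and words $u$. We denote the initial state of a DFA by $q_0$.

## 3 Characterizing Formulas by Schematic Examples

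**Definition 3.1** (Schematic examples [2]). A *schematic example* $r$ is a concatenation of items of the form $b$ or $(b_1\cdots b_k)^*$, where $b,b_1,\dots,b_k$ are Boolean expressions over $\mathtt{AP}$, read as sets of letters. Its *instances* are the nonempty words matching it. A formula *fits* $(r,+)$ if every instance satisfies it, and fits $(r,-)$ if no instance does.

The *length* $|r|$ is the number of occurrences of Boolean expressions in $r$. The *size* of a set of examples is the sum of their lengths. The reversal of a schematic example is again one.

A finite set $E$ of labeled schematic examples is a *finite schematic characterization* of $\varphi$ relative to a class of formulas if $\varphi$ fits $E$, and $L(\psi)=L(\varphi)$ for each $\psi$ in the class that fits $E$. A fragment *admits* finite schematic characterizations if each of its formulas has one relative to the fragment. We call $E$ a *cover* of $\varphi$ if $E$ is finite, $\varphi$ fits $E$, and every nonempty word is an instance of a member of $E$.

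**Lemma 3.2.** *The finite schematic characterizations of $\varphi$ relative to $\mathsf{LTL}[\mathtt{AP}]$ are exactly its covers.*

*Proof.* A cover prescribes the truth value on every word. Conversely, suppose that $\varphi$ fits $E$ and that $w$ is not an instance of any member of $E$. Some formula $\chi_w$ has $w$ as its only model. Then $\neg(\varphi\leftrightarrow\chi_w)$ fits $E$ and differs from $\varphi$ on $w$. ∎

The next lemma expresses the basic limitation of schematic examples: to allow several alternatives arbitrarily often, one must also allow mixtures of them.

**Lemma 3.3** (Mixing). *Let $V$ be a set of words of the same positive length, and let $z$ be a word of that length that agrees, at each position, with some member of $V$. Let $x,y\in\Sigma^*$. If a finite set $R$ of schematic examples has all words of $xV^+y$ among its instances, then some $r\in R$ has an instance in $xV^+y$ and an instance in $xV^*zV^*y$.*

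*Proof.* Call a concatenation of sets of letters a *box*. The instances of $r$ of length $N$ form a union of at most $(N+1)^{|r|}$ boxes, one for each choice of repetition counts. Hence $xV^ky$ is covered by a number of boxes polynomial in $k$, each consisting of instances of a single member of $R$. For large $k$, one of them contains more than $(|V|-1)^k$ words of $xV^ky$. Among these words, one of the $k$ factors from $V$ takes every value in $V$. Replacing that factor by $z$ in any of these words gives a word in the same box. ∎

**Example 3.4.** Let $V=\{\,\{p\}\emptyset\emptyset,\ \emptyset\{p\}\emptyset\,\}$ and $z=\{p\}\{p\}\emptyset$. The formula $\mathsf F(p\land\mathsf Xp)$ is false on $V^+$ and true on $V^*zV^*$. It therefore has no cover. By Lemma 3.2, this proves the conjecture of [2].

## 4 Results for full LTL

Mixing turns out to be the only reason why a cover can fail to exist. A *common loop* of two states $q,q'$ of a DFA is a nonempty word $v$ with $q\cdot v=q$ and $q'\cdot v=q'$. If there is one, let $d(q,q')$ be the greatest common divisor of the lengths of all common loops. In a DFA with $n$ states, a shortest common loop has length at most $n^2$, so $d(q,q')\le n^2$.

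**Definition 4.1** (Obstruction). Let $q,q'$ have a common loop, and let $d=d(q,q')$. A word $z$ is a *mixture* for $(q,q')$ if $d$ divides $|z|$ and, for every $i<|z|$, there are a common loop $v$ and a position $j\equiv i\pmod d$ with $v[j]=z[i]$. An *obstruction* consists of states $q\ne q'$ and a mixture $z$ for them such that $q\cdot z=q'$.

**Theorem 4.2.** *For $\varphi\in\mathsf{LTL}[\mathtt{AP}]$, the following are equivalent.*

1. *$\varphi$ has a finite schematic characterization relative to $\mathsf{LTL}[\mathtt{AP}]$.*
2. *$L(\varphi)$ is definable in $\mathrm{FO}^2[<,\mathrm{MOD}]$.*
3. *$\mathcal A_\varphi$ has no obstruction.*

In particular, these formulas are closed under the Boolean connectives. Modular predicates enter even though LTL cannot express that a position is even. For instance, the formula of Example 1.1 says that some even position and some odd position agree on $p$.

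The third condition can be tested without constructing the automaton.

**Theorem 4.3.** *Given $\mathtt{AP}$ and $\varphi$, deciding whether $\varphi$ has a finite schematic characterization relative to $\mathsf{LTL}[\mathtt{AP}]$ is PSPACE-complete.*

## 5 Results on the size of characterizations

**Theorem 5.1.**

1. *If $\varphi$ has a finite schematic characterization relative to $\mathsf{LTL}[\mathtt{AP}]$, it has one of size $2^{2^{O(|\varphi|+|\mathtt{AP}|)}}$.*
2. *Fix $\mathtt{AP}$ with $|\mathtt{AP}|\ge5$. For each $k\ge2$ there is a formula of size $O(k)$ that has such a characterization, but none with fewer than $2^{2^k}$ examples.*

The upper bound, and the implication from (3) to (1) in Theorem 4.2, come from the following statement about automata.

**Proposition 5.2.** *Let $\mathcal A$ be a counter-free DFA over $\Sigma$ with $n$ states and no obstruction. There is a set $R$ of schematic examples, of size $2^{\mathrm{poly}(n,|\Sigma|)}$, such that every nonempty word is an instance of some $r\in R$, and all instances of any one $r\in R$ lead from $q_0$ to the same state.*

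We outline the proof. The *content* of a word records which letters occur at which residues, for all moduli up to $n^2$. We want to cut a given word into polynomially many pieces, in such a way that the state reached is unchanged when pieces are replaced by others of the same length and content.

Without obstructions, two words of the same length and content fix equally many states. So the differences of their transition matrices have trace zero, and it follows that they span a nilpotent ideal. As a result, the effect of any collection of disjoint replacements is a polynomial of degree less than $n$.

We then refine the pieces along a tree of polynomial height. Whenever a minimal set of replacements changes the state reached, we split the pieces involved. The degree bound limits both the size of such a set and the number of disjoint ones, and so the process stops after polynomially many rounds. Finally, each piece is turned into a periodic pattern.

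## 6 Results for fragments of LTL

Relative to a fragment, a formula may have a characterization even though it has no cover. The following is the schematic counterpart of the classification in [2, Theorem 4.2].

**Theorem 6.1.** *Let $|\mathtt{AP}|\ge5$ and $O\subseteq\{\mathsf U,\mathsf F,\hat{\mathsf F},\mathsf X,\land,\lor,\neg,\top,\bot\}$. Then $\mathsf{LTL}_O[\mathtt{AP}]$ admits finite schematic characterizations if and only if $O$ is contained in one of:*

1. $\{\mathsf F,\hat{\mathsf F},\land,\lor,\neg,\top,\bot\}$
2. $\{\mathsf X,\land,\lor,\neg,\top,\bot\}$
3. $\{\mathsf F,\hat{\mathsf F},\mathsf X,\neg,\top,\bot\}$
4. $\{\mathsf F,\hat{\mathsf F},\mathsf X,\lor,\top,\bot\}$
5. $\{\mathsf F,\hat{\mathsf F},\mathsf X,\land,\top,\bot\}$

*If $\mathsf U\notin O$, the equivalence holds for every finite nonempty $\mathtt{AP}$.*

Thus Until must be absent, and if $\mathsf X$ is combined with an eventuality, then at most one of $\land,\lor,\neg$ may be used. In the first four fragments every formula has a cover. The fifth contains $\mathsf F(p\land\mathsf Xp)$ and needs a different argument.

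The first fragment includes the one treated in [2, Theorem 7.2], and its covers are comparatively small.

**Proposition 6.2.** *A formula of $\mathsf{LTL}_{\mathsf F,\hat{\mathsf F},\land,\lor,\neg,\top,\bot}[\mathtt{AP}]$ with $k$ temporal operators has a cover consisting of at most $2(k+1)^k$ examples, each of length at most $2k+2$.*

The negative result for Until has to be proved without any Boolean connectives. We use the fact that nested Untils can simulate disjunction.

**Lemma 6.3.** *If $\alpha\in\mathsf{LTL}_{\mathsf U,\lor}[\mathtt{AP}]$ and $t\in\mathtt{AP}$, then $\alpha\,\mathsf U\,t$ is equivalent to a formula of $\mathsf{LTL}_{\mathsf U}[\mathtt{AP}]$, over finite and transfinite words alike.*

The formula that cannot be characterized is $(a\lor b\lor(c\,\mathsf U\,s))\,\mathsf U\,t$. Its models can switch many times between using the last disjunct and long alternations of $a$ and $b$. A schematic example that accommodates enough of these switches also mixes the two behaviors, and then has an instance violating the formula.

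## 7 Back to the Transfinite

The other new kind of example in [2] is a single word indexed by a countable ordinal. A fragment admits finite characterizations by ordinal words if each of its formulas is determined within the fragment, up to equivalence over all such words, by finitely many labeled ones. Pure Until is not settled in [2] for this setting.

**Theorem 7.1.** *If $|\mathtt{AP}|\ge4$, then $\mathsf{LTL}_{\mathsf U}[\mathtt{AP}]$ does not admit finite characterizations by ordinal words, whether or not these are required to be finitely presentable.*

The reason is well-foundedness. Some positive example would have to contain arbitrarily long alternations when read backwards from a fixed position.

**Corollary 7.2.** *Let $|\mathtt{AP}|\ge5$. If $\mathsf{LTL}_O[\mathtt{AP}]$ admits finite characterizations by ordinal words, then it admits finite schematic characterizations over finite words. The converse fails.*

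*Proof.* Suppose that $O$ lies in none of the sets of Theorem 6.1. Then either $\mathsf U\in O$, or $O$ contains $\mathsf X$, one of $\mathsf F,\hat{\mathsf F}$, and two of $\land,\lor,\neg$. In the first case Theorem 7.1 applies. In the second, $\mathsf{LTL}_O$ expresses all of $\mathsf{LTL}_{\mathsf F,\mathsf X,\land,\lor}$, which does not admit finite characterizations by ordinal words [2, Theorem 6.4].

For the converse, $\mathsf{LTL}_{\hat{\mathsf F},\land,\neg}$ admits finite schematic characterizations by Proposition 6.2, but does not admit finite characterizations by ordinal words [2, Theorem 6.3]. ∎

## 8 Conclusion

Over finite words, the LTL specifications that schematic examples describe completely are those expressible in two-variable logic with modular predicates. They can be recognized in polynomial space, and their descriptions have doubly exponential size in the worst case. Restricting the operators helps only within the limits of Theorem 6.1.

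Some questions remain. Our classification does not treat fragments with Until over four or fewer propositions. We also have no criterion for individual formulas relative to LTL without $\mathsf X$, where words need only be covered up to stuttering. Finally, one could let the last phase of a schematic example repeat forever, and ask the same questions for $\omega$-words.

## References

[1] J. Almeida, S. Margolis, B. Steinberg, M. Volkov. Representation theory of finite semigroups, semigroup radicals and formal language theory. *Trans. Amer. Math. Soc.* 361, 2009.

[2] B. ten Cate, D. Fisman, R. Ohayon, P. Sestic. Characterizing LTL formulas by examples. *MFCS 2026*. Numbering follows the full version, arXiv:2604.22097.

[3] B. ten Cate, R. Koudijs. Characterising modal formulas with examples. arXiv:2304.06646, 2023.

[4] L. Dartois, C. Paperman. Two-variable first order logic with modular predicates over words. *STACS 2013*, 329–340.

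[5] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI 2013*.

[6] M. Fortin, B. Konev, V. Ryzhikov, Y. Savateev, F. Wolter, M. Zakharyaschev. Unique characterisability and learnability of temporal instance queries. *KR 2022*, 163–173.

[7] S. A. Goldman, M. J. Kearns. On the complexity of teaching. *J. Comput. Syst. Sci.* 50(1):20–31, 1995.

[8] V. Henriksson, M. Kufleitner. Deciding FO² alternation for automata over finite and infinite words. *DLT 2021*.

[9] M. Kufleitner, T. Walter. One quantifier alternation in first-order logic with modular predicates. *RAIRO Theor. Inform. Appl.* 49(1):1–22, 2015. Numbering follows arXiv:1310.5043.

[10] R. McNaughton, S. Papert. *Counter-Free Automata*. MIT Press, 1971.

[11] N. Nisan. CREW PRAMs and decision trees. *SIAM J. Comput.* 20(6), 1991.

[12] N. Nisan, M. Szegedy. On the degree of Boolean functions as real polynomials. *Comput. Complexity* 4, 1994.

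[13] H. Radjavi, P. Rosenthal. *Simultaneous Triangularization*. Springer, 2000.

[14] I. Simon. Factorization forests of finite height. *Theor. Comput. Sci.* 72, 1990.

[15] D. Thérien, T. Wilke. Over words, two variables are as powerful as one quantifier alternation. *STOC 1998*.

## A Proofs for Section 4

**Proof of Theorem 4.2.** By Lemma 3.2, condition (1) says that $\varphi$ has a cover.

*(2) ⇒ (1).* Apply Theorem 2.1(1) to $L(\varphi)$ and to its complement.

*(1) ⇒ (2).* The instances of a schematic example are definable in $\Sigma_2[<,\mathrm{MOD}]$, as follows. A finite disjunction selects the starred items that match the empty word. Existential variables mark where the other items begin. Modular predicates ensure that each starred item is matched by a whole number of rounds. A universal variable checks that unstarred items occupy one position and that every letter lies in the prescribed set. A cover thus makes both $L(\varphi)$ and its complement $\Sigma_2[<,\mathrm{MOD}]$-definable, and Theorem 2.1(2) applies.

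*(3) ⇒ (1).* Apply Proposition 5.2 to $\mathcal A_\varphi$. Label each example according to whether its state is accepting, and reverse it.

*(1) ⇒ (3).* Let $q,q',z$ be an obstruction and let $d=d(q,q')$. The lengths of common loops are closed under addition, so they include all multiples of $d$ from some $N_0$ on. For each $i<|z|$, fix a common loop $v_i$ and a position $j_i\equiv i\pmod d$ with $v_i[j_i]=z[i]$. Take a common loop $g$ with $|g|\ge N_0+\max_i|v_i|$. Put $z'=gzg$, and let $V$ be the set of common loops of length $|z'|$.

At every position, $z'$ agrees with a member of $V$. For positions in either copy of $g$, extend that copy by a common loop of length $|z|+|g|$. For position $|g|+i$, put a common loop of length $|g|+i-j_i$ before $v_i$, and one of the remaining length after it. Both lengths are multiples of $d$ and at least $N_0$.

By minimality of $\mathcal A_\varphi$, there are $x,y$ such that $q_0\cdot x=q$ and exactly one of $q\cdot y$, $q'\cdot y$ is accepting. Words in $xV^+y$ lead to $q\cdot y$, and words in $xV^*z'V^*y$ lead to $q'\cdot y$. Applying Lemma 3.3 to the reversal of a cover gives a contradiction. ∎

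**Proof of Theorem 4.3.** In the automaton whose states are sets of subformulas, transitions, reachability and equivalence of states are computable in polynomial space. Using least representatives, we can therefore compute with the state set $Q$ of $\mathcal A_\varphi$ in polynomial space.

For $e\le n^2$, consider the graph on $Q\times Q\times\mathbb Z_e$ in which a letter acts on both states and increments the counter. The existence of a common loop of $q,q'$ is a reachability question for $e=1$. The number $e$ divides the lengths of all common loops iff no $(q,q',i)$ with $i\ne0$ is reachable from $(q,q',0)$. The largest such $e$ is $d=d(q,q')$.

Call a letter $a$ *allowed at* $i\in\mathbb Z_d$ if, in the graph for $d$, some closed walk through $(q,q',0)$ reads $a$ at counter value $i$. A mixture leading from $q$ to $q'$ exists iff $(q',0)$ is reachable from $(q,0)$ in $Q\times\mathbb Z_d$ using allowed letters only. These are reachability questions in graphs of exponential size, nested to constant depth. By Savitch's theorem, all pairs $q\ne q'$ can be checked in polynomial space.

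For hardness, recall that satisfiability of LTL over finite words is PSPACE-complete [5]. Given $\chi$, let $\varphi=\mathsf F(p\land\mathsf Xp)\land\mathsf F\chi$, with $p$ fresh. If $\chi$ is unsatisfiable, then $(\mathtt{true}^*,-)$ covers $\varphi$. Otherwise, let $y$ be a model of $\chi$ in which $p$ never holds, and take $V,z$ from Example 3.4. Then $\varphi$ is false on $V^+y$ and true on $V^*zV^*y$, so it has no cover by Lemma 3.3. ∎

## B Proofs for Section 5

Fix a counter-free DFA with $n$ states and no obstruction, and let $D=(n^2)!$. Define
$$\mathrm{cont}(u)=\{(u[i],\,d,\,i\bmod d)\mid i<|u|,\ 1\le d\le n^2\}.$$
Contents are subsets of a fixed set $\Gamma$ with $|\Gamma|\le|\Sigma|n^4$. Write $z\approx u$ if $z$ and $u$ have the same length and the same content. This is a congruence on $\Sigma^*$.

A word is *aligned* if $D$ divides its length. If $u$ is aligned, then $\mathrm{cont}(uv)=\mathrm{cont}(u)\cup\mathrm{cont}(v)$.

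### B.1 Consequences of having no obstruction

**Lemma B.1** (Return). *Let $u$ be nonempty, $q\cdot u=q$, and $\mathrm{cont}(z)\subseteq\mathrm{cont}(u)$. If $|z|=|u|$ or $z$ is aligned, then $q\cdot z^ju^n=q$ for all $j\ge0$.*

*Proof.* Let $q'=q\cdot z^ju^n$. By counter-freeness, $u$ is a common loop of $q$ and $q'$. The number $d=d(q,q')\le n^2$ divides $|u|$ and $D$, hence also $|z|$. Each letter of $z^ju^n$ therefore occurs in $u$ at a position congruent to its own modulo $d$. So $z^ju^n$ is a mixture, and $q'=q$. ∎

**Lemma B.2** (Shielding). *Let $x=x_1\cdots x_n$ and $y=y_1\cdots y_{n^2}$, where all $x_i,y_j$ are nonempty aligned words with the same content $C$. If $z,z'$ are aligned and have content included in $C$, then $q\cdot xzy=q\cdot xz'y$ for every state $q$.*

*Proof.* Call a word a *$C$-word* if it is aligned and its content is included in $C$. These words are closed under concatenation.

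Two of the states $q\cdot x_1\cdots x_i$, for $0\le i\le n$, coincide. This gives a state $s$ with an aligned loop $u$ of content $C$. Let $S$ be the set of states reachable from $s$ by $C$-words. By Lemma B.1, $u^n$ takes every state of $S$ back to $s$. So each state of $S$ reaches every other one by a $C$-word.

The pairs $(q\cdot xzy_1\cdots y_j,\ q\cdot xz'y_1\cdots y_j)$, for $0\le j\le n^2$, lie in $S\times S$, and two of them coincide. The repeated pair $(q_1,q_2)$ has a common loop $v$ of content $C$. Choose a $C$-word $z''$ with $q_1\cdot z''=q_2$. By Lemma B.1,
$$q_2=q_2\cdot v^n=q_1\cdot z''v^n=q_1 .$$
Hence the two runs merge while reading $y$. ∎

### B.2 The degree bound

We use two classical results.

- **Levitzki's theorem** (see [13]). A multiplicatively closed set of nilpotent $n\times n$ matrices over a field can be simultaneously put into strictly upper triangular form.
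- **Nisan and Szegedy** [12]. If $f:\{0,1\}^b\to\{0,1\}$ is $0$ at the zero vector and $1$ at every unit vector, then every real polynomial representing $f$ has degree at least $\sqrt{b/2}$.

Let $M(u)$ be the rational matrix whose $(q,q')$ entry is $1$ if $q\cdot u=q'$, and $0$ otherwise. Let $I$ be the linear span of the matrices $M(z)-M(u)$ with $z\approx u$. Since $\approx$ is a congruence, $I$ is closed under multiplication on either side by any $M(v)$. In particular, it is closed under products.

**Lemma B.3.** *Every product of $n$ elements of $I$ is zero.*

*Proof.* Let $z\approx u$ be nonempty. By counter-freeness, the map $q\mapsto q\cdot z^n$ sends the states fixed by $u$ to states fixed by $z$. It is injective on them, because $q\cdot z^nu^n=q$ by Lemma B.1. By symmetry, $u$ and $z$ fix equally many states. That is, $M(u)$ and $M(z)$ have the same trace.

So all positive powers of every element of $I$ have trace zero. In characteristic zero, this makes every element of $I$ nilpotent. Now apply Levitzki's theorem. ∎

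Fix a nonempty word $w$. A *patch* consists of an interval $J$ of positions and a word $z\approx w[J]$. Applying it replaces $w[J]$ by $z$. A *flip* is a set of patches on pairwise disjoint intervals whose joint application changes the state reached from $q_0$. It is *minimal* if no proper subset is a flip. Two flips are *disjoint* if no interval of one meets an interval of the other.

**Lemma B.4.** *A minimal flip has fewer than $n$ patches. A family of pairwise disjoint flips has fewer than $2n^2$ members.*

*Proof.* Take patches $(J_i,z_i)$, for $1\le i\le k$, on disjoint intervals, and let $\xi_i\in\{0,1\}$ say whether the $i$-th one is applied. The matrix of the resulting word is a product of constant matrices $M(v)$ and of the factors
$$M(w[J_i])+\xi_i\bigl(M(z_i)-M(w[J_i])\bigr).$$
By Lemma B.3, its entries are multilinear polynomials in the $\xi_i$ of degree less than $n$. Let $f$ be $1$ minus the entry $(q_0,\,q_0\cdot w)$. On Boolean inputs, $f$ indicates whether the selected patches form a flip.

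If the $k$ patches form a minimal flip, then $f=\xi_1\cdots\xi_k$, and so $k<n$.

Given $b$ disjoint flips, take all their patches and identify the variables belonging to the same flip. The resulting function is $0$ at zero, is $1$ at every unit vector, and has degree less than $n$. Hence $b<2n^2$. ∎

### B.3 Construction of the examples

**Lemma B.5.** *The positions of $w$ can be partitioned into $\mathrm{poly}(n,|\Sigma|)$ intervals such that no flip consists only of patches on these intervals.*

*Proof.* We build a tree whose nodes are nonempty intervals, identified with the factors they carry. The root is $w$, and the children of a node $u$ partition it as follows.

- If $|u|=1$, then $u$ is a leaf.
- If $2\le|u|\le D$, split $u$ into two halves, as equal as possible.
- If $|u|>D$ and $u$ is not aligned, split it into its longest aligned prefix and the rest. This happens only at the root.
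- Otherwise, let $C=\mathrm{cont}(u)$. Write $u=u_1\cdots u_tu'$ by repeatedly removing the shortest aligned prefix of content $C$, until the remainder $u'$ has smaller content. Write $u_i=u_i'u_i''$ with $|u_i''|=D$, so that $\mathrm{cont}(u_i')\subsetneq C$. The children are the nonempty words among the $u_i'$, the $u_i''$ and $u'$, with one exception. If $t>n+n^2$, the whole stretch $u_{n+1}\cdots u_{t-n^2}$ becomes a single child. It is declared a leaf and called *shielded*.

In the last case, every unshielded child has length at most $D$, or is aligned and has strictly smaller content. So the height is at most $h=1+|\Gamma|+\lceil\log_2D\rceil$, which is polynomial. Every node has at most $2(n+n^2)+2$ children.

Start with the partition $\mathcal P$ consisting of the root. As long as there is a flip all of whose intervals belong to $\mathcal P$, choose a minimal one, and replace each of its intervals by its children.

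This is possible because a minimal flip on $\mathcal P$ uses no leaf. A patch on a single position changes nothing. For a shielded leaf, each of $u_1,\dots,u_n$ and $u_{t-n^2+1},\dots,u_t$ is a union of members of $\mathcal P$. These factors thus keep their length and content when the flip is applied. By Lemma B.2, omitting the patch on the shielded leaf does not affect the state reached, which contradicts minimality.

It remains to count the rounds. Each node is used in at most one round. If a node used in one round meets a node used in an earlier round, then it is a descendant of that node. A chosen flip has fewer than $n$ nodes, by Lemma B.4, and each has at most $h$ proper ancestors. So it meets fewer than $nh$ earlier flips.

We can therefore color the chosen flips greedily with $nh$ colors, so that flips of the same color are disjoint. By Lemma B.4, there are fewer than $2n^3h$ rounds. Each round adds $O(n^3)$ intervals to $\mathcal P$. ∎

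**Proof of Proposition 5.2.** Given $w$, take the partition $\mathcal P$ of Lemma B.5. In each interval, choose one witnessing position for every element of its content, and cut just before and after each chosen position. This gives a factorization $w=w_1\cdots w_k$ with $k\le(2|\Gamma|+1)|\mathcal P|$.

Let $K(C,\ell)$ be the set of words of length $\ell$ whose content is included in $C$. Consider
$$K(\mathrm{cont}(w_1),|w_1|)\cdots K(\mathrm{cont}(w_k),|w_k|).$$
This set contains $w$. Each of its words has the same content as $w$ on every interval of $\mathcal P$, since no new element can appear and the witnesses are kept. By Lemma B.5, all of these words lead to $q_0\cdot w$.

Now $K(C,\ell)$ is the box $B_0\cdots B_{\ell-1}$, where
$$B_i=\{a\mid (a,d,i\bmod d)\in C\text{ for all }d\le n^2\}.$$
The set $B_i$ depends only on $i\bmod D$. So, if $\ell=jD+\ell'$ with $\ell'<D$, then $K(C,\ell)=P^jK(C,\ell')$, where $P=K(C,D)$.

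Treat the $k$ factors from left to right, and leave a factor unchanged if $j<2^n$. Otherwise, let $S$ be the set of states reached by the preceding factors. There are $\alpha\ge0$ and $\beta\ge1$ with $\alpha+\beta\le2^n$ and $S\cdot P^\alpha=S\cdot P^{\alpha+\beta}$. Replace $P^j$ by $P^{j'}(P^\beta)^*$, where $\alpha\le j'<\alpha+\beta$ and $j'\equiv j\pmod\beta$. The new expression includes $P^j$ and leads from $S$ to the same set of states.

The result is a schematic example that has $w$ as an instance and whose instances all lead to $q_0\cdot w$. Each of its polynomially many factors is specified by a subset of $\Gamma$, a number below $D$, and at most two numbers bounded by $2^n$. Each factor has length at most $(2^{n+1}+1)D$. As $w$ varies, only $2^{\mathrm{poly}(n,|\Sigma|)}$ examples arise, each of length $2^{\mathrm{poly}(n,|\Sigma|)}$. ∎

### B.4 The bounds for formulas

**Proof of Theorem 5.1.** For (1), $\mathcal A_\varphi$ has no obstruction by Theorem 4.2. Apply Proposition 5.2 with $n\le2^{|\varphi|}+1$ and $|\Sigma|=2^{|\mathtt{AP}|}$, and label and reverse the examples.

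For (2), we use a standard binary counter, with propositions $s,b,c$ for the start of a block, the bit and the carry. Let $e=s\land\mathsf X^{k-1}(b\land c)$. Take the conjunction of the following formulas.

- The first $k$ positions exist and falsify $b$, and only the first of them satisfies $s$. With nested $\mathsf X$, this has size $O(k)$.
- $\mathsf G(s\to c)\land\mathsf G\bigl(\mathsf X\neg s\to(\mathsf Xc\leftrightarrow(b\land c))\bigr)$.
- $\mathsf G\bigl(\mathsf X^k\top\to((\mathsf X^ks\leftrightarrow s)\land(\mathsf X^kb\leftrightarrow\neg(b\leftrightarrow c)))\bigr)$.
- $\mathsf Fe\land\mathsf G(e\to\neg\mathsf X^k\top)$.

A model lists $0,\dots,2^k-1$ in binary and then ends. So it has length $N=k2^k$, and the values of $s,b,c$ are determined. Add the conjunct $\neg p'\land\mathsf G(p\leftrightarrow\mathsf Xp')$, and require any further propositions to be false throughout.

The resulting formula has size $O(k)$ and exactly $2^{N-1}$ models, any two of which differ in at least two positions. It has a cover, consisting of all words of length at most $N$ with their labels and the negative example $\mathtt{true}^{N+1}\mathtt{true}^*$.

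A positive example has only finitely many instances. If it has any, its starred items match only the empty word, and so its instances form a box. A box with more than one word contains two words differing in exactly one position. Hence each positive example has at most one instance, and every cover has at least $2^{N-1}\ge2^{2^k}$ members. ∎

## C Proofs for Section 6

### C.1 Positive results

**Proof of Proposition 6.2.** Let $A$ be the set of formulas $\psi$ such that $\mathsf F\psi$ or $\hat{\mathsf F}\psi$ is a subformula of $\varphi$. Then $|A|\le k$. For a position $i$ of a word $w$, let $T_i$ be the set of members of $A$ that hold at some position after $i$.

The truth of each subformula at $i$ is determined by $w[i]$ and $T_i$. Thus $T_i=\emptyset$ at the last position, and $T_{i-1}=\delta(T_i,w[i])\supseteq T_i$ for a fixed function $\delta$. Put $b(S,S')=\{a\mid\delta(S,a)=S'\}$. For each chain $\emptyset=S_0\subsetneq\dots\subsetneq S_j\subseteq A$ and each label, take the example
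$$b_0\cdot b(S_j,S_j)^*\cdot b(S_{j-1},S_j)\cdots b(S_1,S_1)^*\cdot b(S_0,S_1)\cdot b(S_0,S_0)^*,$$
where $b_0$ is the set of first letters that give $\varphi$ this label when $T_0=S_j$. These examples form a cover. A chain is determined by the step, if any, at which each member of $A$ enters it. So there are at most $(k+1)^k$ chains. ∎

This settles fragment 1 of Theorem 6.1. We turn to the others.

**Fragment 2.** If $\mathsf X$ is nested fewer than $k$ times, then truth depends only on the first $k$ letters. The words of length less than $k$ and the expressions $u\cdot\mathtt{true}^*$ with $|u|=k$, suitably labeled, form a cover.

**Fragment 3.** Write $\lambda_S$ for the property that the length of the word belongs to $S$. We claim that every formula is equivalent to some $\mathsf X^i\theta\lor\lambda_S$, where $\theta$ is in fragment 1 and $S\subseteq\{1,\dots,i\}$. Atoms and constants have this form, and it is preserved by each operator:

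- Negation gives $\mathsf X^i\neg\theta\lor\lambda_{\{1,\dots,i\}\setminus S}$.
- $\mathsf X$ gives $\mathsf X^{i+1}\theta\lor\lambda_{S+1}$.
- $\mathsf F$ gives $\mathsf X^i\mathsf F\theta$ if $S=\emptyset$, and $\mathsf X^i\top\lor\lambda_{\{\min S,\dots,i\}}$ otherwise.
- $\hat{\mathsf F}$ is $\mathsf{XF}$.

For a cover, prefix $\mathtt{true}^i$ to each example constructed above for $\theta$, and add $\mathtt{true}^j$ for $1\le j\le i$, labeled according to $S$.

**Fragment 4.** The operators $\mathsf F,\hat{\mathsf F},\mathsf X$ distribute over disjunction. So every formula is a disjunction of formulas from fragment 3. By Theorem 4.2, having a cover is preserved under disjunction.

**Fragment 5.** Replace $\hat{\mathsf F}$ by $\mathsf{XF}$. If $\varphi$ is unsatisfiable, use $(\mathtt{true}^*,-)$. Otherwise fix a model $w_0$, say of length $k$. By induction on formulas, every formula $\psi$ of the fragment that holds in $w_0$ nests $\mathsf X$ fewer than $k$ times. Over finite words, $\mathsf X$ commutes with $\mathsf F$ and $\land$. So such a $\psi$ can be built with $\land$ and $\mathsf F$ from tests $\mathsf X^ip$ and $\mathsf X^i\top$ with $i<k$.

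Let $\mathcal B$ be the DFA that reads a word from right to left and stores the state of $\mathcal A_\varphi$ together with the last $k$ letters read, or all of them if there are fewer. Let $\rho_w[i]$ be its state after reading position $i$ of $w$. Write $u\sqsubseteq w$ if there is a strictly increasing map $h$ on positions with $h(0)=0$ and $\rho_u[i]=\rho_w[h(i)]$ for all $i$. The tests have the same value at $i$ and at $h(i)$. By induction over $\land$ and $\mathsf F$, we get, for $\psi$ in the fragment:

$$\text{if } w_0\models\psi,\quad u\models\psi\quad\text{and}\quad u\sqsubseteq w,\quad\text{then } w\models\psi. \tag{$*$}$$

As positive examples, take $w_0$ and all models of $\varphi$ whose length is at most the number of states of $\mathcal B$. Deleting loops from the run on any model $w$ yields one of these examples $u$ with $u\sqsubseteq w$.

For the negative examples we follow the usual construction of the downward closure of a regular language. For each state $s$, fix a nonempty word $c_s$ labeling a closed walk from $s$ through all states of its strongly connected component. If there is no such walk, omit $c_s^*$ below. For $s,s'$ in the same component, fix a word $g_{s,s'}$ leading from $s$ to $s'$.

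Let $w\not\models\varphi$. Suppose that its run enters its successive components at $s_0,\dots,s_j$, that its last states in them are $s_0',\dots,s_j'$, and that it passes between them on the letters $a_1,\dots,a_j$. Include, as a negative example, the reversal of
$$c_{s_0}^*\,g_{s_0,s_0'}\,a_1\,c_{s_1}^*\,g_{s_1,s_1'}\cdots a_j\,c_{s_j}^*\,g_{s_j,s_j'} .$$
Only finitely many expressions arise. All words matching this one lead to $s_j'$, so $\varphi$ fits the example. Repeating each star $|w|$ times gives an instance $w'$ whose run contains that of $w$ as a subsequence and ends in the same state. Thus $w\sqsubseteq w'$.

By $(*)$, a formula of the fragment that fits all these examples is true on every model of $\varphi$ and false on every other word.

### C.2 The negative result without Until

**Lemma C.1.** *The formula $\varphi=\mathsf F(p\land\mathsf Xp)$ has no finite schematic characterization relative to $\mathsf{LTL}_{\mathsf F,\mathsf X,\land,\lor}[\mathtt{AP}]$.*

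*Proof.* Let $\varphi$ fit a finite set $E$. Let $W$ consist of the nonempty words obtained from instances of negative examples by taking a prefix and removing propositions from letters. All words in $W$ falsify $\varphi$. Moreover, $W$ is the set of instances of finitely many schematic examples: close each set of letters under subsets, and choose the item, and the place within it, at which the prefix ends.

Take $V,z$ from Example 3.4. Since $W$ avoids $V^*zV^*\{p\}$, Lemma 3.3 gives a word $w\in V^+\{p\}$ outside $W$. Let
$$\psi=\varphi\lor\bigwedge_{i\,:\,p\in w[i]}\mathsf X^ip .$$
Then $\psi$ fits the positive examples. If an instance $w'$ of a negative example satisfied $\psi$, we would have $|w'|\ge|w|$ and $w[i]\subseteq w'[i]$ for all $i<|w|$. This would put $w$ in $W$. So $\psi$ fits $E$, although it differs from $\varphi$ on $w$. ∎

### C.3 The negative result for Until

**Proof of Lemma 6.3.** The *head* of an $\mathsf{LTL}_{\mathsf U}$ formula is its rightmost atom. We use three equivalences, valid over all ordinal words.

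- (U1) $\alpha\,\mathsf U\,(\beta\lor\gamma)\equiv(\alpha\,\mathsf U\,\beta)\lor(\alpha\,\mathsf U\,\gamma)$.
- (U2) $(\alpha\lor\beta)\,\mathsf U\,\gamma\equiv((\alpha\,\mathsf U\,\beta)\,\mathsf U\,\gamma)\lor((\beta\,\mathsf U\,\alpha)\,\mathsf U\,\gamma)$.
- (U3) $\alpha\lor\beta\equiv\alpha\,\mathsf U\,\beta$, if $\alpha,\beta\in\mathsf{LTL}_{\mathsf U}$ have the same head.

(U1) is immediate. The right-to-left directions of (U2) and (U3) hold because $\alpha\,\mathsf U\,\beta$ implies $\alpha\lor\beta$.

For the other direction of (U2), let $\gamma$ hold at $k$ and $\alpha\lor\beta$ on $[0,k)$. One of $\alpha,\beta$ holds cofinally in $[0,k)$. If $\beta$ does, then $\alpha\,\mathsf U\,\beta$ holds on all of $[0,k)$, witnessed by the nearest position satisfying $\beta$. The other case is symmetric.

For (U3), let $t$ be the common head. Clearly $t$ implies every formula with head $t$. Also, every such formula $\alpha$ implies $\alpha\,\mathsf U\,t$, by induction. Indeed, if $\alpha=\gamma\,\mathsf U\,\delta$, then $\alpha$ holds up to a witness for $\delta$. There $\delta\,\mathsf U\,t$ holds by induction, and $\delta$ implies $\alpha$. Hence $\alpha$ implies $\alpha\,\mathsf U\,\beta$, and so does $\beta$.

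We claim that, for $\alpha_1,\dots,\alpha_j,\gamma\in\mathsf{LTL}_{\mathsf U}$, the formula $(\alpha_1\lor\dots\lor\alpha_j)\,\mathsf U\,\gamma$ is equivalent to an $\mathsf{LTL}_{\mathsf U}$ formula with the head of $\gamma$. The case $j=1$ is trivial. For $j>1$, apply (U2) to $\alpha_1$ and $\beta=\alpha_2\lor\dots\lor\alpha_j$. By (U1), $\alpha_1\,\mathsf U\,\beta$ is a disjunction of $j-1$ formulas of $\mathsf{LTL}_{\mathsf U}$. By induction, $\beta\,\mathsf U\,\alpha_1$ is equivalent to a single one. So both disjuncts in (U2) can be written in $\mathsf{LTL}_{\mathsf U}$ with the head of $\gamma$, and (U3) combines them.

By the claim and (U1), every $\mathsf{LTL}_{\mathsf U,\lor}$ formula is a disjunction of $\mathsf{LTL}_{\mathsf U}$ formulas. One more use of the claim, with $\gamma=t$, proves the lemma. ∎

It is easier to work with negations. For a nonempty set $H$ of propositions, put
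$$\langle H\rangle\theta=\neg\bigl(\neg\theta\ \mathsf U\ \textstyle\bigvee H\bigr).$$
This holds at $i$ iff either no member of $H$ holds from $i$ on, or $\theta$ holds at some $j\ge i$ with no member of $H$ holding in $[i,j]$. If $\theta$ is built from negated atoms using $\land$ and these operators, then Lemma 6.3 shows that $\neg\langle t\rangle\theta$ is expressible in $\mathsf{LTL}_{\mathsf U}$.

**Lemma C.2.** *Let $a,b,c,s,t\in\mathtt{AP}$ be distinct. The formula $\varphi=(a\lor b\lor(c\,\mathsf U\,s))\,\mathsf U\,t$ is expressible in $\mathsf{LTL}_{\mathsf U}[\mathtt{AP}]$ and has no finite schematic characterization relative to this fragment.*

*Proof.* Expressibility follows from Lemma 6.3. Let $\eta=\neg a\land\neg b\land\neg s$. For $m\ge1$, define
$$\begin{aligned}
\sigma_0&=\langle s\rangle\neg c, & \sigma_{j+1}&=\langle s,t\rangle\bigl(\neg a\land\langle s,t\rangle(\neg b\land\sigma_j)\bigr),\\
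\theta_{m,0}&=\langle t\rangle\eta, & \theta_{m,j+1}&=\langle t\rangle\bigl(\eta\land\langle t\rangle(\sigma_m\land\theta_{m,j})\bigr).
\end{aligned}$$
The formula $\psi_m=\neg\theta_{m,m}$ is expressible in $\mathsf{LTL}_{\mathsf U}$.

*Claim 1: $\psi_m$ implies $\varphi$, but not conversely.* Suppose that $\varphi$ fails. If $t$ never holds, then $\theta_{m,m}$ is true. Otherwise, some position before the first $t$ satisfies $\eta\land\sigma_0$. All $\sigma_j$ and $\theta_{m,j}$ hold there, with every witness taken at that same position. So $\theta_{m,m}$ holds at position $0$ as well. On the other hand, the word
$$\bigl(\{c\}\{s\}(\{b\}\{a\})^m\bigr)^m\{c\}\{s\}\{t\}$$
satisfies both $\varphi$ and $\theta_{m,m}$.

*Claim 2: if $\varphi$ fits $(r,+)$ and $m\ge|r|$, then $\psi_m$ fits $(r,+)$.* Suppose that an instance $w$ of $r$ satisfies $\theta_{m,m}$. Since $w\models\varphi$, there is a first position $\tau$ with $t$, and $a\lor b\lor(c\,\mathsf U\,s)$ holds before $\tau$. Unfolding $\theta_{m,m}$ gives positions
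$$x_0\le y_1\le x_1\le\dots\le y_m\le x_m<\tau$$
with $\eta$ at each $x_i$ and $\sigma_m$ at each $y_i$. In particular, $c\,\mathsf U\,s$ holds at each $x_i$.

Fix $i\ge1$. Unfolding $\sigma_m$ gives $y_i\le j_1\le\dots\le j_{2m}<\tau$, with $a$ false at $j_1,j_3,\dots$ and $b$ false at $j_2,j_4,\dots$. Also, $s$ is false on $[y_i,j_{2m}]$, and $\sigma_0$ holds at $j_{2m}$. As $c\,\mathsf U\,s$ holds at $x_i\ge y_i$, the proposition $s$ does occur later. So there is $z_i\ge j_{2m}$ such that $c$ is false at $z_i$ and $s$ is false on $[y_i,z_i]$.

Thus $c\,\mathsf U\,s$ fails throughout $[y_i,z_i]$, and hence $z_i<x_i$. Every position of $[y_i,z_i]$ must then satisfy $a\lor b$, so that $j_1<\dots<j_{2m}$. We conclude that $[x_{i-1},x_i]$ contains

- a letter with none of $a,b,s,t$,
- a letter with none of $c,s,t$, and
- $2m$ consecutive letters with neither $s$ nor $t$.

Matching $w$ against $r$ cuts it in fewer than $m$ places. So one of the $m$ intervals $[x_{i-1},x_i]$ lies within the factor matched by a single item. This item must be starred, say $(B_1\cdots B_k)^*$ with $k\le m$. Every $B_j$ therefore contains a letter with neither $s$ nor $t$, and each of the first two letters in the list belongs to some $B_j$.

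Replace the factor by two rounds of letters with neither $s$ nor $t$, using the first listed letter in the first round and the second in the second round. The result is an instance of $r$. At the first listed letter, $t$ has not yet occurred, and $a$, $b$ and $c\,\mathsf U\,s$ are all false. So this instance violates $\varphi$, a contradiction.

Now let $\varphi$ fit a finite set $E$. For large $m$, the formula $\psi_m$ fits the negative examples by Claim 1 and the positive ones by Claim 2. It is not equivalent to $\varphi$. ∎

**Proof of Theorem 6.1.** Positive results pass to subfragments, so Section C.1 gives one direction, for every $\mathtt{AP}$. Suppose that $O$ lies in none of the five sets. If $\mathsf U\in O$, apply Lemma C.2. Otherwise $O$ contains $\mathsf X$, one of $\mathsf F,\hat{\mathsf F}$, and two of $\land,\lor,\neg$. Then both $\land$ and $\lor$ are expressible, and so is $\mathsf F\psi\equiv\psi\lor\hat{\mathsf F}\psi$. Hence Lemma C.1 applies, and it needs only one proposition. ∎

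## D Proofs for Section 7

**Proof of Theorem 7.1.** Take distinct propositions $p_0,p_1,p_2,t$, and read the indices of the $p_j$ modulo $3$. Let $\varphi=(p_0\lor p_1\lor p_2)\,\mathsf U\,t$ and $o=\neg p_0\land\neg p_1\land\neg p_2$. With the notation of Section C.3, define
$$\chi_0=\langle p_1\rangle o,\qquad \chi_j=\neg p_{j+1}\land\neg p_{j+2}\land\langle p_{j+1},t\rangle\chi_{j-1}\quad(j\ge1),$$
and $\psi_m=\neg\langle t\rangle\chi_m$. By Lemma 6.3, $\varphi$ and all $\psi_m$ are expressible in $\mathsf{LTL}_{\mathsf U}$.

We have $\neg\varphi\equiv\langle t\rangle o$, and $o\land\neg t$ implies every $\chi_j$. So $\psi_m$ implies $\varphi$. The two are not equivalent, since $\{p_m\}\cdots\{p_1\}\{p_0\}\{t\}$ satisfies $\varphi$ and not $\psi_m$. It therefore suffices to show that each ordinal word $w\models\varphi$ satisfies $\psi_m$ for all large $m$.

Let $\beta_0$ be the first position of $w$ with $t$. For $j\ge1$, let $\beta_j$ be the least $\beta\le\beta_{j-1}$ such that $p_j$ is false throughout $[\beta,\beta_{j-1})$. This sequence depends only on $w$.

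Suppose that $w\not\models\psi_m$. Then there are positions $i_m\le\dots\le i_0<\beta_0$ such that $\chi_j$ holds at $i_j$ and, for $j\ge1$, $p_{j+1}$ is false on $[i_j,i_{j-1}]$. Since $o$ fails before $\beta_0$, the proposition $p_j$ holds at $i_j$ for $j\ge1$, and $p_1$ is false on $[i_0,\beta_0)$.

We show by induction that $\beta_{j+1}\le i_j<\beta_j$ for $0\le j\le m$. The case $j=0$ has just been established. For $j\ge1$, the proposition $p_j$ holds at $i_j\le i_{j-1}<\beta_{j-1}$, and so $i_j<\beta_j$. Since $\beta_j\le i_{j-1}$, the proposition $p_{j+1}$ is false on $[i_j,\beta_j)$, and so $\beta_{j+1}\le i_j$.

Hence $\beta_0>\beta_1>\dots>\beta_{m+1}$. A fixed sequence of ordinals cannot decrease strictly forever, so this happens for only finitely many $m$. ∎
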